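# Optimal evaluation complexity of smooth nonconvex derivative-free optimization in every dimension n ≥ 20

Claude

*Autonomous unpublished manuscript*

**Abstract** Finite-difference methods find an $\epsilon$-approximate stationary point of a function of $n$ variables, with $L$-Lipschitz gradient and initial optimality gap at most $\Delta$, in $\mathcal O(nL\Delta\epsilon^{-2})$ evaluations. A matching lower bound, uniform in $n$, was known only when $n$ exceeds the iteration count $L\Delta\epsilon^{-2}$ by a logarithmic factor. Here the coupling between dimension and accuracy is removed. For every $n\ge20$, and whenever $L\Delta\epsilon^{-2}$ exceeds an absolute constant, every method needs $\Omega(nL\Delta\epsilon^{-2})$ evaluations in the worst case. This holds for randomized methods with exact function values, even if each evaluation also returns a directional derivative. The result follows from a lower bound of $\Omega(n(L/\mu)\log(\Delta/\delta))$ evaluations for reaching optimality gap $\delta$ under the Polyak–Łojasiewicz inequality with constant $\mu$, valid for $n\ge20$ once $L/\mu$ and $\Delta/\delta$ exceed an absolute constant. All hidden constants are absolute.

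**Keywords** Derivative-free optimization · Zeroth-order optimization · Lower complexity bounds · Polyak–Łojasiewicz inequality

## 1 Introduction

Derivative-free methods are used when the objective is available only through expensive evaluations, and they are judged by how many they need [3, 7]. Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient and initial optimality gap at most $\Delta$. Grapiglia [4] showed that a deterministic quadratic regularization method with forward differences reaches a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(n\epsilon^{-2})$ evaluations. With its parameters tuned to $L$, the bound is

$$\mathcal O(nU),\qquad U=L\Delta\epsilon^{-2},\tag{1}$$

the same order as for the randomized method in [8]. Bounds of $\mathcal O(n\epsilon^{-1})$ and $\mathcal O(n\log\epsilon^{-1})$ are also given in [4] for convex and strongly convex functions. Their proofs use convexity only through two gradient domination inequalities.

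All these bounds pay $n$ fresh evaluations for each gradient step. Interpolation methods try to avoid this price by reusing old values, and a long run leaves many values to reuse. Whether any such scheme can improve on (1) has been settled only for runs shorter than the dimension. Xia and Yuan [13] proved a randomized lower bound of $\Omega(nU)$ for $n\gtrsim U\log U$. Peng, Tang and Jia [10] proved a deterministic one for $U\le n/\log(en)$. Their bound also covers directional derivatives, for which they left the randomized case open.¹

For long runs, the available results count gradients. Zhou, Liu and Suzuki [16] proved that $\Omega(U)$ gradients are needed in every fixed dimension $n\ge7$. Ou, Paudice and Wang [9] obtained this order for $n\ge6$, up to logarithmic factors. Together, the cited bounds give $\Omega(U+n\min\{U,n/\log n\})$ evaluations. For $U\ge n^2$, that is, for few variables and high accuracy, this falls short of (1) by the entire factor $n$.

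This paper closes the gap. For every $n\ge20$ and every $U$ above an absolute constant, the evaluation complexity is shown to be $\Theta(nU)$. The lower bound allows randomization and directional derivatives, so it also answers the question left open in [10]. Matching lower bounds are obtained under both gradient domination inequalities of [4], for $n\ge 20$, small $\epsilon$ and, in the Polyak–Łojasiewicz (PL) case, a condition number above an absolute constant. The hard functions are nonconvex, and no optimality is claimed on the convex subclasses.

Several ingredients have precedents. Hiding a descending valley in a tilted landscape goes back to [1, 11], and coupling a run with that of a truncated oracle is standard [2]. Nested rooms with hidden exits, analyzed at a random breakpoint, appear in [9]. A well moving in random directions, the reduction of exact values to linear measurements, and the nesting of rescaled copies appear in [13]. The new element is a valley whose scales all evolve simultaneously and periodically. It loses no constant factor per scale, its estimates do not depend on $n$, and a typical stretch of constant length costs $\Omega(n)$ evaluations to cross.

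¹ First-order lower bounds in high dimension are due to Carmon et al. [2] and, under the PL inequality, to Yue, Fang and Lin [14]. For stochastic values on a ball, see [15]. For exact values of convex functions, see [6, 12].

### 1.1 Contents

Sect. 2 specifies the problem classes and proves a lemma on random vectors. Sect. 3 constructs the hard functions. The complexity bounds are established in Sect. 4.

### 1.2 Notation

Vectors carry the Euclidean norm and matrices the operator norm. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$, and $a_+=\max\{a,0\}$. The letter $C$ denotes positive absolute constants that may change from line to line. Let $\theta(z)=10z^3-15z^4+6z^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, with $0\le\theta'\le2$ and $|\theta''|\le6$. The function $\psi(z)=1-\theta(2z-1)$ equals $1$ for $z\le1/2$, equals $1/2$ at $z=3/4$, and vanishes for $z\ge1$.

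## 2 Problem formulation and auxiliary results

Consider the minimization of $f:\mathbb R^n\to\mathbb R$ from the starting point $0$, and write $f^*=\inf f$. The basic class is given by two assumptions.

**A1** $\nabla f$ is $L$-Lipschitz continuous on $\mathbb R^n$.

**A2** $f(0)-f^*\le\Delta$.

Two subclasses are obtained by adding one of the following.

**A3** $\|\nabla f(x)\|\ge(f(x)-f^*)/R$ whenever $f(x)\le f(0)$.

**A4** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

These are inequalities (39) and (44) of [4], through which convexity and strong convexity enter the analysis there. A4 is the PL inequality.

A *query* is a pair $(x,v)\in\mathbb R^n\times\mathbb R^n$, and its answer consists of the exact numbers $f(x)$ and $\langle\nabla f(x),v\rangle$. A derivative-free method takes $v=0$. A *method* chooses each query as an arbitrary measurable function of the previous answers and a random seed. It may know all parameters of the class, and its output counts as a query.

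For a given class, $FE(\epsilon)$ is the least $N$ for which some method has the following property: on every function in the class, with probability at least $1/2$, one of its first $N$ query points satisfies $\|\nabla f(x)\|\le\epsilon$.

The first lemma says that a random vector is hard to guess, even after many exact linear measurements.

**Lemma 1** *Let $u$ be uniform on the sphere of radius $r$ about the origin of $\mathbb R^m$, where $m\ge8$, and let $\eta>0$.*

*(a) For every $w\in\mathbb R^m$, $\Pr(\|u-w\|\le\eta r)\le\eta^{m-1}$.*

*(b) Suppose that at most $m/2$ vectors are chosen in turn, each as a function of the inner products of $u$ with the preceding ones. Then their span $V$ satisfies $\Pr(\operatorname{dist}(u,V)\le\eta r)\le3\eta^2$.*

*Proof* The part of the sphere inside $\mathbb B(w,\eta r)$ lies on the boundary of the convex set $\mathbb B(0,r)\cap\mathbb B(w,\eta r)$. Surface area is monotone under inclusion of convex bodies, which gives (a).

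For (b), orthonormalize the vectors and add further ones, so that there are exactly $h=\lfloor m/2\rfloor$. Given the first $i$ inner products, the component of $u$ orthogonal to the first $i$ vectors is uniform on a sphere in their orthogonal complement. By induction, the $h$ inner products are distributed as the first $h$ coordinates of $u$. Hence $X=\operatorname{dist}(u,V)^2/r^2$ has the law $\mathrm{Beta}((m-h)/2,h/2)$, and $\mathbb E[1/X]=(m-2)/(m-h-2)\le3$. Markov's inequality completes the proof. □

## 3 A family of hard functions

From now on, $m=n-1\ge19$.

### 3.1 A valley with many scales

Let $r_{-1}$ be a large power of two, and let $r_{j+1}$ be the largest power of two not exceeding $r_j^{9/8}$. Put $D_j=r_{j+3}$ for $j\ge-1$ and $E_j=D_{j-1}/8$ for $j\ge0$. Since $(9/8)^5<1.81$,

$$r_{j-1}/r_j\le2r_{j-1}^{-1/8},\qquad D_{j+1}\le r_{j-1}^{1.81}\qquad(j\ge0).\tag{2}$$

For any fixed $z>0$, the sum $\sum_jr_j^{-z}$ tends to zero as $r_{-1}\to\infty$. The number $r_{-1}$ is fixed as an absolute constant, large enough for the numerical inequalities below.

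Let $\kappa$ be any number above a sufficiently large absolute constant, chosen after $r_{-1}$. Let $J\ge1$ be the largest index with $D_J\le\kappa/100$, and let $T$ be a multiple of $2D_J$ with

$$4\kappa\le T\le(\kappa\log\kappa)/100.\tag{3}$$

Put $I=[-1,T+2\kappa]$ and $S(t)=5\kappa e^{4t/\kappa}$. As $\kappa<100r_{J-1}^{1.81}$,

$$4\kappa\le S(t)\le5e^8\kappa^{1.04}\le r_{J-1}^{1.9}\quad(t\in I),\qquad T\le r_{J-1}^2.\tag{4}$$

The construction produces a function $H(t,Y)$ of a "time" $t$ and a vector $Y\in\mathbb R^m$. The landscape $-t+H$ descends along a curve surrounded by nested tubes, one for each level $j=0,\dots,J$. Between the walls of consecutive tubes it is constant in $Y$ and increasing in $t$. These regions contain no stationary point and do not show where the inner tubes are. Periodically, tube $j$ collapses onto tube $j-1$, moves to a new random place, and reopens. To follow it, a method must locate tube $j-1$.

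**Construction 1. The function $H$**

**Step 1.** For $0\le j\le J$ and $k\in\mathbb Z$, *epoch* $(j,k)$ is the interval $[b,b+D_j)$ with $b=(k-\frac12)D_j$. Its endpoints are *resets* of level $j$. The level is *moving* on $[b,b+E_j)$. If $j\ge1$, it is *widening* on $[b+E_j,b+2E_j)$ and *fading* on $[b+D_j-E_j,b+D_j)$. At all other times it is *resting*.

**Step 2.** Set $u_{j,k}=0$ for $k\le0$. For $k\ge1$, draw the vectors $u_{j,k}$ independently and uniformly from the sphere of radius $r_{j+1}/8$ in $\mathbb R^m$. On epoch $(j,k)$, put

$$w_j(t)=(1-\vartheta)u_{j,k-1}+\vartheta u_{j,k},\qquad\vartheta=\theta((t-b)/E_j).$$

Define $c_j=\sum_{i=j}^Jw_i$, $\ B_j(t,Y)=\psi(\|Y-c_j(t)\|/r_j)$ and $\rho=\|Y-c_0(t)\|$.

**Step 3.** Set $\Psi_0=B_0$. For $j\ge1$, let $t_0$ be the start of the current phase of level $j$, write $\vartheta=\theta((t-t_0)/E_j)$, and set

$$\Psi_j=\begin{cases}B_{j-1}&\text{when moving},\\[2pt] \psi\!\left(\dfrac{\|Y-(1-\vartheta)c_{j-1}-\vartheta c_j\|}{(1-\vartheta)r_{j-1}+\vartheta r_j}\right)&\text{when widening},\\[2pt] B_j&\text{when resting},\\ (1-\vartheta)B_j+\vartheta B_{j-1}&\text{when fading}.\end{cases}$$

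**Step 4.** Set $\sigma_0=0$ and $\sigma_{J+1}=S$. For $1\le j\le J$, set $\sigma_j(t)=D_j+4(t-b)$ on each epoch $[b,b+D_j)$. With $A_j=\sigma_{j+1}-\sigma_j$ and $q(\rho)=\int_0^\rho z\,\psi(z/r_0)\,dz$, define

$$H(t,Y)=q(\rho)+\sum_{j=0}^JA_j(t)\bigl(1-\Psi_j(t,Y)\bigr).\tag{5}$$

Three consequences of the definitions will be used repeatedly.

**(P1)** Level $j$ is resting within distance $D_j/4$ of every multiple of $D_j$. Each reset of a level $j\ge1$ is a multiple of $D_{j-1}$. Hence level $j-1$ is resting whenever level $j$ is not. Also, every $c_j$ is zero on $[-1,0]$ and constant on $[T,T+3]$.

**(P2)** One has $\|c_j-c_{j-1}\|\le r_j/8$ and $\|c_j-c_0\|\le r_j/4$. Thus $\mathbb B(c_{j-1},r_{j-1})\subset\mathbb B(c_j,r_j/2)$ and $B_{j-1}\le B_j$. Define the tube section

$$Z_j(t)=\begin{cases}\mathbb B(c_{j-1}(t),r_{j-1})&\text{if }j\ge1\text{ and level }j\text{ is moving},\\ \mathbb B(c_j(t),r_j)&\text{otherwise}.\end{cases}$$

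If $Y\notin Z_j(t)$, then $\Psi_0=\dots=\Psi_j=0$ and $q(\rho)=q(r_0)$.

**(P3)** On $I$, (2) and (4) give $0<A_j\le r_{j-1}^{1.9}$. Away from resets, $A_0'=4$ and $A_j'=0$ for $0<j<J$, while

$$3S/\kappa\le A_J'=4S/\kappa-4\le r_{J-1},\qquad 0\le A_J''\le1.$$

Let $e=(Y-c_0(t))/\rho$, and let $g=\langle\nabla_YH,e\rangle$ be the slope of $H$ away from the central curve. Put $g=0$ when $\rho=0$. The following lemma shows that $H$ is uniformly smooth and that, away from the curve, it increases either with $\rho$ or with $t$.

**Lemma 2** *On $I\times\mathbb R^m$, the function $H$ is $C^2$, one has $\|c_0'\|\le1/4$, and the following hold.*

*(a) $\|\nabla^2H\|\le C$, $\|\nabla H\|\le C\kappa$ and $0\le H\le\kappa^2$. Moreover, $\nabla_YH=0$ for $\|Y\|\ge\kappa$, and $|\partial_tH|\le20$ for $t\le0$.*

*(b) $H=\rho^2/2$ for $\rho\le1$. Everywhere, $H\le C\rho^2$ and $\|\nabla H\|\le C\rho$.*

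*(c) $\|\nabla_YH\|\le2g$. If $\rho\le3r_0/4$, then $\rho\le2g$.*

*(d) If $\rho\ge3r_0/4$, then $\partial_tH\ge\frac32+3H/\kappa-4g$.*

*Proof* The functions $w_j$ and $\Psi_j$ are $C^2$, because $\theta'$ and $\theta''$ vanish at $0$ and $1$. For $1\le j\le J$, the discontinuous function $\sigma_j$ enters (5) only through $\sigma_j(\Psi_j-\Psi_{j-1})$. By (P1), the second factor equals $(1-\vartheta)(B_j-B_{j-1})$ just before a reset of level $j$, and zero just after it. It therefore vanishes at the reset together with its first two derivatives. So $H$ is $C^2$.

Step 2 gives $\|w_j'\|\le4r_{j+1}/r_{j+2}$ and $\|w_j''\|\le96r_{j+1}/r_{j+2}^2$. Summing yields $\|c_j'\|\le1/4$. Each $\Psi_j$ is a bump $\varphi=\psi(\|Y-c(t)\|/r(t))$, or a convex combination of two bumps. By the preceding estimates and (P2), each of these bumps satisfies

$$r_{j-1}\le r\le r_j,\quad\|c-c_0\|\le r/4,\quad\|c'\|,|r'|\le1,\quad\|c''\|,|r''|\le1/r_j.\tag{6}$$

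(a) The first two derivatives of $z\mapsto\psi(\|z\|)$ are bounded independently of $m$. Hence (6) and $E_j\ge r_j$ give $\|\nabla\Psi_j\|\le C/r_{j-1}$ and $\|\nabla^2\Psi_j\|\le C/r_{j-1}^2$. The Hessian of $q(\rho)$ is bounded as well. By (P3),

$$\|\nabla^2H\|\le C+C\sum_{j=0}^J\left(|A_j''|+\frac{|A_j'|}{r_{j-1}}+\frac{A_j}{r_{j-1}^2}\right)\le C.$$

For $\|Y\|\ge\kappa/2$ one has $H=q(r_0)+S(t)$, so the Hessian bound gives $\|\nabla H\|\le C\kappa$ everywhere. Also $0\le H\le q(r_0)+S\le\kappa^2$. For $t\le0$ all levels are resting, so $0\le\partial_tH\le S'\le20$.

(b) If $\rho\le1$, then all bumps equal $1$ by (6), and $H=\rho^2/2$. Thus $H$ and $\nabla H$ vanish at $Y=c_0(t)$. The other claims follow from the Hessian bound.

(c) Where $\nabla_Y\varphi\ne0$, the vector $-\nabla_Y\varphi$ is a positive multiple of $Y-c$, and $\|Y-c\|\ge r/2\ge2\|c-c_0\|$. Its angle with $e$ is then at most $30^\circ$. Together with (6), this gives

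$$\langle-\nabla_Y\varphi,e\rangle\ge\tfrac12\|\nabla_Y\varphi\|,\qquad|\partial_t\varphi|\le2\|\nabla_Y\varphi\|.\tag{7}$$

Both inequalities also hold with $-q(\rho)$ in place of $\varphi$. Now $H$ is $q(\rho)$ plus a nonnegative combination of terms $1-\varphi$. Let $W$ be $q'(\rho)$ plus the same combination of the norms $\|\nabla_Y\varphi\|$. Then $\|\nabla_YH\|\le W\le2g$. Moreover, $g\ge q'(\rho)\ge\rho/2$ when $\rho\le3r_0/4$.

(d) By continuity, assume that $t$ is not a reset. By (7), the time derivatives of $q(\rho)$ and of the bumps contribute at least $-2W\ge-4g$ to $\partial_tH$. The weights of a fading level contribute $A_j\vartheta'(B_j-B_{j-1})\ge0$. Hence, by (P3),

$$\partial_tH\ge4(1-\Psi_0)+\frac{3S}{\kappa}(1-\Psi_J)-4g.$$

Here $\Psi_0\le1/2$. Finally, $H\le r_0^2+5D_J+S(1-\Psi_J)\le\kappa/6+S(1-\Psi_J)$, which gives (d). □

### 3.2 A function satisfying the PL inequality

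To turn $H$ into an objective, the valley is given an entrance and a lowest point, and its unit of length $\lambda$ is shrunk at relative rate about $1/\kappa$. For $t\in\mathbb R$, define

$$\omega(t)=\frac1\kappa\,\theta\Big(\frac t\kappa\Big)\theta\Big(\frac{T-t}\kappa\Big),\qquad\lambda(t)=\exp\Big(-\int_0^t\omega\Big),\qquad s(t)=\int_0^t\lambda,$$

$$\chi(t)=\theta(t+1)\,\theta\Big(\frac{T+2\kappa-t}\kappa\Big),\qquad\tau(t)=\int_0^t\chi,$$

$$\pi(t)=\max\{-1,\,t-T-2\},\qquad p(t)=\int_{T+2}^t\lambda^2\pi.$$

Then $\tau(t)\in I$, and $\tau(t)=t$ on $[0,T+\kappa]$. The function $\lambda$ is nonincreasing, equals $1$ for $t\le0$, and for $t\ge T$ equals a constant

$$\lambda_*\ge e^{-T/\kappa}\ge\kappa^{-1/100}.$$

For $0\le t\le t'\le T+2$ one has $\lambda(t')\le C\lambda(t)e^{-(t'-t)/\kappa}$, and for $t\ge T+1$ one has $p=\lambda_*^2\pi^2/2$. It follows that $p\ge0$ and

$$p\le C\kappa\lambda^2\pi^2\ \ (t\ge0),\qquad p\le C\kappa+|t|\ \ (t\le0),\qquad p\ge\kappa\lambda_*^2\ \ (t\le T-\kappa).\tag{8}$$

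Every $x\in\mathbb R^n$ can be written uniquely as $x=(s,y)=(s(t),\lambda(t)Y)$. With the cone $\mathcal K=\{(s,y):\|y\|\le s\}$, put

$$G(x)=p(t)+\lambda(t)^2H(\tau(t),Y)+\tfrac12\operatorname{dist}(x,\mathcal K)^2.\tag{9}$$

**Lemma 3** *The gradient of $G$ is $C$-Lipschitz, and $0\le G\le C\kappa\|\nabla G\|^2$ on $\mathbb R^n$.*

*Proof* For a function $V(t,Y)$ and $k\in\{1,2\}$, the chain rule gives

$$\nabla_y(\lambda^kV)=\lambda^{k-1}\nabla_YV,\qquad\partial_s(\lambda^kV)=\lambda^{k-1}\bigl(\partial_tV-k\omega V+\omega\langle Y,\nabla_YV\rangle\bigr).\tag{10}$$

The function $H(\tau(t),Y)$ has bounded Hessian by Lemma 2(a). Indeed, the only additional term is $\chi'\partial_tH$, which is bounded because $|\partial_tH|\le20$ for $t\le0$ and $|\chi'|\le2/\kappa$ for $t\ge0$.

Apply (10) to the middle term of (9), first with $k=2$ and then with $k=1$. Every resulting term is bounded by $C$. This uses Lemma 2(a), the bounds $\omega\le1/\kappa$ and $|\omega'|\le4/\kappa^2$, and the fact that derivatives in $Y$ vanish for $\|Y\|>\kappa$. Next, $\partial_sp=\lambda\pi$ has derivative $\pi'-\omega\pi$ in $s$ almost everywhere, which is bounded. The last term of (9) has a $1$-Lipschitz gradient. This proves the first claim.

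The gradient of that last term is $(-\alpha,\beta y/\|y\|)$, where

$$\alpha=\beta=\tfrac12(\|y\|-s)_+\ \text{ if }s\ge-\|y\|,\qquad\alpha=-s,\ \ \beta=\|y\|\ \text{ otherwise}.$$

Its value is $(\alpha^2+\beta^2)/2\le\alpha^2$. In what follows, $H$, its derivatives, $\rho$, $e$ and $g$ are evaluated at $(\tau(t),Y)$. Put $\gamma=\|\nabla G(x)\|/\lambda$.

If $\beta>0$, then $\|c_0(\tau)\|\le\|Y\|/4$. For $t\le0$ this holds because $c_0(\tau)=0$, and for $t>0$ because $\|Y\|>s/\lambda\ge t\ge\tau\ge4\|c_0(\tau)\|$. Hence $\langle y/\|y\|,e\rangle\ge1/2$ when $\beta>0$. Taking the inner product of $\nabla_yG$ with $e$ yields

$$g+\frac{\beta}{2\lambda}\le\gamma.\tag{11}$$

By Lemma 2(a) and (c), $|\omega\langle Y,\nabla_YH\rangle|\le2g\le2\gamma$. The formula (10) for $\partial_s$ then gives

$$\bigl|\pi+\chi\,\partial_tH-2\omega H-\alpha/\lambda\bigr|\le3\gamma.\tag{12}$$

Three cases remain to be checked.

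**Case I** $t<0$. Here $\lambda=1$, $\omega=0$, $\pi=-1$ and $\rho=\|y\|\le2\beta\le4\gamma$. Lemma 2(b) gives $|\partial_tH|\le C\gamma$ and $H\le C\gamma^2$. So (12) gives $1+\alpha\le C\gamma$. Since $|t|=|s|\le2\alpha$, it follows from (8) that

$$G\le C\kappa+2\alpha+C\gamma^2+\alpha^2\le C\kappa\gamma^2.$$

For $t\ge0$ one has $\alpha=\beta\le2\lambda\gamma$. By (8), it then suffices to prove

$$\kappa\pi^2+H\le C\kappa\gamma^2.\tag{13}$$

**Case II** $t\ge0$ and $\rho\le3r_0/4$. By Lemma 2(c) and (11), $\rho\le2\gamma$. As $\rho$ is also bounded by a constant, Lemma 2(b) gives both $|\partial_tH|+H\le C\gamma$ and $H\le C\gamma^2$. Then (12) gives $|\pi|\le C\gamma$, and (13) follows.

**Case III** $t\ge0$ and $\rho>3r_0/4$. If $t\le T+\kappa$, then $\chi=1$, and Lemma 2(d) with (11) and (12) gives $\pi+\frac32+H/\kappa\le C\gamma$. Since $\pi\ge-1$, this implies $1+|\pi|+H/\kappa\le C\gamma$, and hence (13). If $t>T+\kappa$, then $\omega=0$ and $\chi\,\partial_tH\ge-4g$, so $\pi\le C\gamma$. Here $\pi\ge\kappa-2$, so $H\le\kappa^2\le\kappa\pi^2$, and (13) holds again. □

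So that copies can be placed inside one another, $G$ is made quadratic far from the origin:

$$F(x)=G(x)+\theta\bigl(\|x\|/\kappa^3-1\bigr)\bigl(\tfrac12\|x\|^2-G(x)\bigr).\tag{14}$$

Let $x^*=(s(T+2),\lambda_*c_0(T))$, and note that $\lambda_*<\|x^*\|\le\kappa^2$. A point $x$ is called *deep* if $F(x)<\kappa\lambda_*^2$.

**Lemma 4** *There is an absolute constant $C_1\ge1$ such that the following hold for every outcome of Construction 1.*

*(a) $\nabla F$ is $C_1$-Lipschitz, $0\le F\le C_1\kappa\|\nabla F\|^2$, and $F(0)\le C_1\kappa$.*

*(b) $F(x)=\frac12\|x\|^2$ for $\|x\|\ge2\kappa^3$. On $\mathbb B(x^*,\lambda_*)$ one has $F(x)=\frac12\|x-x^*\|^2$, and outside this ball $F\ge\lambda_*^2/8$.*

*(c) Every deep point satisfies $\tau(t)\ge3T/4$ and $Y\in Z_J(\tau(t))$.*

*Proof* The function $Q(x)=\frac12\operatorname{dist}(x,\mathcal K)^2+\frac12s_+^2$ is positively homogeneous of degree two, and $\|x\|^2/8\le Q\le\|x\|^2/2$. Since $|\lambda\pi-s_+|\le T+2$, (10) and Lemma 2(a) give $\|\nabla(G-Q)\|\le\kappa^2$. Also $G(0)=p(0)\le C\kappa$. Thus, for $\|x\|\ge\kappa^3$,

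$$|G-Q|\le2\|x\|^2/\kappa,\qquad\langle\nabla G,x\rangle\ge2Q-\kappa^2\|x\|\ge\|x\|^2/5.$$

In particular $\frac12\|x\|^2-G\ge-2\|x\|^2/\kappa$ there. By (14), in the same region,

$$\|x\|^2/9\le F\le\|x\|^2,\qquad\langle\nabla F,x\rangle\ge(1/5-8/\kappa)\|x\|^2\ge\|x\|^2/6,\tag{15}$$

so that $F\le36\|\nabla F\|^2$. On the annulus $\kappa^3\le\|x\|\le2\kappa^3$, the cutoff in (14) has first and second derivatives of orders $\kappa^{-3}$ and $\kappa^{-6}$. The factor it multiplies has value $\mathcal O(\kappa^6)$ and gradient $\mathcal O(\kappa^3)$. So $\nabla F$ is $C$-Lipschitz. Since $F=G$ for $\|x\|\le\kappa^3$, Lemma 3 completes the proof of (a).

The first claim of (b) is immediate. On $\mathbb B(x^*,\lambda_*)$ one has $|t-T-2|\le1$, $\rho\le1$ and $x\in\mathcal K$. The second claim follows from (P1) and Lemma 2(b).

By (15), every deep point has $\|x\|<\kappa^3$, and therefore $F(x)=G(x)$. If $F(x)<\lambda_*^2/8$, then $p<\lambda_*^2/8$ and $q(\rho)<1/8$. So $|t-T-2|<1/2$ and $\rho<1/2$, which places $x$ in $\mathbb B(x^*,\lambda_*)$ and proves (b).

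At a deep point, (8) gives $t>T-\kappa\ge3T/4$, and (9) gives $H<\kappa$. Outside $Z_J$ one has $H\ge S\ge4\kappa$ by (P2). This proves (c). □

## 4 Worst-case evaluation complexity

The main step is to show that deep points are expensive to find. A method with a small budget makes few queries near a randomly chosen time $a$, at all scales simultaneously. It then has too few measurements to follow the innermost tube past $a$, and too few guesses to find a tube further ahead.

**Lemma 5** *There is an absolute constant $\nu\in(0,1)$ such that any method making at most $\nu mT$ queries to the random function $F$ queries a deep point with probability at most $1/8$.*

*Proof* By conditioning on the seed, assume that the method is deterministic. All ingredients of (9) and (14) other than $H$ are deterministic. So a query to $F$ can be answered from the value and one directional derivative of $H$ at one point. The method may thus be regarded as making at most $\nu mT$ queries to $H$, at points $(t,Y)\in I\times\mathbb R^m$. By Lemma 4(c), success requires a query with $t\ge3T/4$ and $Y\in Z_J(t)$.

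*A random time.* Draw $a$ uniformly from $\{D_0,2D_0,\dots,T/2\}$, independently of $H$. For $0\le j\le J$, let $N_j$ count the queries with $|t-a|\le D_j$. Each query is counted for at most $3D_j/D_0$ of the $T/(2D_0)$ values of $a$. Hence $\mathbb E N_j\le6\nu mD_j$. Put

$$M_0=m/4,\qquad M_j=2^jmD_j\ \ (1\le j\le J),\qquad M_{J+1}=mT.$$

By Markov's inequality, the event

$$N_j\le M_j\quad\text{for all }0\le j\le J\tag{16}$$

fails with probability at most $24\nu D_0+6\nu$. Choose $\nu$ so that this is at most $1/32$.

Call $a$ *regular* if, for each $1\le j\le J$, its distance from the resets of level $j$ is at least $D_{j-1}$. Since $T/2$ is a multiple of each $D_j$, this fails with probability at most $\sum_j2D_{j-1}/D_j\le1/32$. It remains to show that, for each fixed regular $a$, success and (16) occur together with probability at most $1/16$.

*Hits.* Let $(j,k_j)$ be the epoch of level $j$ that contains $a$, and let $b_j$ be its right endpoint. Put $b_{J+1}=\infty$. Regularity gives $b_{j-1}\le a+D_{j-1}\le b_j$, so

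$$a<b_0\le b_1\le\dots\le b_J\le3T/4.$$

Regularity also implies that each level $j\ge1$ is resting throughout epoch $(0,k_0)$, and is resting or fading on $[a,b_j)$.

Write $u=u_{0,k_0}$. Call the vectors $u_{j,k}$ with $k>k_j$ *new*, and all others except $u$ *old*. Since $k_0\ge1$ and $k_j\ge0$, both $u$ and the new vectors are uniform on their spheres. A query is a *hit* if, for some $0\le j\le J$,

$$t\in[b_j,b_{j+1})\quad\text{and}\quad Y\in Z_j(t).$$

Success implies a hit. Queries that are not hits can be answered without the new vectors, as follows.

(i) If $t<a-D_0/2$, then the answer involves only old vectors.

(ii) If $t$ lies in epoch $(0,k_0)$, then no new vector is involved. The vector $u$ enters (5) only through $q(\rho)$ and $B_0$, which are $C^1$ functions of

$$\rho^2=\|z\|^2-2\vartheta\langle z,u\rangle+\vartheta^2r_1^2/64,\qquad z=Y-c_1(t)-(1-\vartheta)u_{0,k_0-1}.$$

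Let $\dot z$ be the derivative of $z$ in the queried direction. The answer is determined by the old vectors and the two numbers $\langle z,u\rangle$ and $\langle\dot z,u\rangle$.

(iii) Suppose that $t\in[b_j,b_{j+1})$ and $Y\notin Z_j(t)$. Define $H_j$ on $(a,b_{j+1})\times\mathbb R^m$ by the following changes in (5). Replace $q(\rho)$ by $q(r_0)$ and $\Psi_0,\dots,\Psi_j$ by zero. If $j<J$, also replace $B_j$ by zero in the fading formula for $\Psi_{j+1}$.

As $\sum_{i\le j}A_i=\sigma_{j+1}$, the function $H_j$ is differentiable on its domain. It involves only the centers $c_{j+1},\dots,c_J$, and hence only old vectors. Clearly $H_j\ge H$. Equality holds at the query point by (P2), because level $j$ is resting whenever level $j+1$ is fading. The query point thus minimizes $H_j-H$, so the gradients agree there too. The answer is therefore that of $H_j$.

*An auxiliary run.* Run the method with rules (i)–(iii), using $H_j$ for every query with $t\in[b_j,b_{j+1})$, whether or not it is a hit. This run is independent of the new vectors, and depends on $u$ only through the inner products in (ii). The true and auxiliary runs make the same queries up to and including the first hit.

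Call a query *special* if $t\in[b_0,b_0+E_0)$ and the coefficient of $u$ in $w_0(t)$ is at least $1/2$. Suppose that the true run has a hit and satisfies (16). Then the auxiliary run has at least one of the following:

* a nonspecial hit among its first $M_{j+1}$ queries with $t\in[b_j,b_{j+1})$, for some $j$;
* a special hit among its first $\lfloor M_0\rfloor$ queries with $|t-a|\le D_0$.

*Nonspecial hits.* Consider a nonspecial auxiliary query with $t\in[b_j,b_{j+1})$. Let $r_i$, with $i\in\{j-1,j\}$, be the radius of $Z_j(t)$. The center of $Z_j(t)$ contains a new vector of level $i$ with coefficient at least $1/2$:

* If level $j$ is not moving, then $w_j(t)$ is itself a new vector.
* If $j\ge1$ and level $j$ is moving, then $w_{j-1}(t)$ is a new vector, by (P1) and $t\ge b_{j-1}$.
* If $j=0$ and level $0$ is moving, then one of the two vectors in $w_0(t)$ has coefficient at least $1/2$. It is new because the query is not special.

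Condition on the old vectors and $u$, which determine the auxiliary run, and then on the other new vectors. A hit places the selected vector in a fixed ball of radius $2r_i$. By Lemma 1(a) and (2), this has probability at most

$$(16r_i/r_{i+1})^{m-1}\le\bigl(32r_{j-1}^{-1/8}\bigr)^{m-1}.$$

By (2) and (4), $M_{j+1}\le mr_{j-1}^2$. The first alternative therefore has probability at most

$$\sum_{j\ge0}mr_{j-1}^2\bigl(32r_{j-1}^{-1/8}\bigr)^{m-1}\le19\cdot32^{18}\sum_{j\ge0}r_{j-1}^{-1/4}\le\frac1{32}.$$

The first inequality holds because each term decreases in $m$ and $m\ge19$.

*Special hits.* Condition on all vectors except $u$. A special query is a hit only if $\|u-\xi\|\le2r_0$, where

$$\xi=\bigl(Y-c_1(t)-\vartheta u_{0,k_0+1}\bigr)/(1-\vartheta)$$

is determined by the query. Go through the first $\lfloor M_0\rfloor$ auxiliary queries with $|t-a|\le D_0$. Record $z$ and $\dot z$ for each query of type (ii), and $\xi$ for each special query. All queries of type (ii) lie in this window, so the recorded vectors are chosen as in Lemma 1(b). There are at most $m/2$ of them. A special hit puts $u$ within distance $2r_0$ of their span, which has probability at most $3(16r_0/r_1)^2\le1/32$.

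The two alternatives have total probability at most $1/16$, as required. □

Nesting independent copies of $F$ gives the lower bound at arbitrarily high accuracy.

**Theorem 1** *There are absolute constants $\bar c>0$ and $C_0>1$ with the following property. Let $n\ge20$, $L/\mu\ge C_0$ and $0<\delta\le\Delta/C_0$. For every method making at most*

$$\bar c\,n\,\frac L\mu\,\log\frac\Delta\delta$$

*queries, there is a function satisfying A1, A2 and A4 on which the method queries a point with $f(x)-f^*\le\delta$ with probability at most $1/4$.*

*Proof* Put

$$\kappa=\frac{L}{2C_1^2\mu},\qquad\ell=\log\frac\Delta\delta,\qquad K=\left\lceil\frac{\ell}{20\log\kappa}\right\rceil,\qquad h=\kappa^{-4}.$$

Let $T$ be the largest multiple of $2D_J$ not exceeding $\kappa\ell/(2000K)$. One has $\min\{\ell,10\log\kappa\}\le\ell/K\le20\log\kappa$. For $C_0$ large, it follows that $\kappa$ is admissible, that (3) holds, and that

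$$KT\ge\kappa\ell/4000,\qquad\nu mT\ge2.\tag{17}$$

Let $F_1,\dots,F_K$ be independent copies of $F$, with minimizers $x_1^*,\dots,x_K^*$. Set $f_K=F_K$, and for $k<K$ set

$$f_k(x)=\begin{cases}h^2f_{k+1}\bigl((x-x_k^*)/h\bigr)&\text{if }x\in\mathbb B(x_k^*,\lambda_*),\\ F_k(x)&\text{otherwise}.\end{cases}$$

By Lemma 4(b), each $f_k$ equals $\frac12\|x\|^2$ for $\|x\|\ge2\kappa^3$. So the two expressions agree on the annulus $2/\kappa\le\|x-x_k^*\|\le\lambda_*$. The rescaling preserves the Lipschitz constant of the gradient and the PL constant. Therefore $f_1$ has minimum zero and all the properties in Lemma 4(a). The function

$$f(x)=\frac{\Delta}{C_1\kappa}\,f_1\Bigl(\sqrt{L\kappa/\Delta}\;x\Bigr)$$

then satisfies A1, A2 and A4. Queries to $f$ and to $f_1$ are equivalent, and the target becomes $f_1(x)\le C_1\kappa e^{-\ell}$. Since $h^{2(K-1)}\ge e^{-0.4\ell}$ and $\lambda_*^2\ge e^{-\ell/1000}$, for $C_0$ large any such point satisfies

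$$f_1(x)<h^{2(K-1)}\kappa\lambda_*^2.\tag{18}$$

For a point $x$, put $x^{(1)}=x$. As long as $k<K$ and $x^{(k)}\in\mathbb B(x_k^*,\lambda_*)$, put $x^{(k+1)}=(x^{(k)}-x_k^*)/h$. If this process stops at an index $k<K$, then Lemma 4(b) gives $f_1(x)\ge h^{2(K-2)}\lambda_*^2/8$, contradicting (18). Hence (18) implies that $x^{(K)}$ is defined and is deep for $F_K$.

Let $i_k$ be the index of the first query for which $x^{(k)}$ is defined and deep for $F_k$, with $i_k=\infty$ if there is none. Put $i_0=1$. All points of $\mathbb B(x_k^*,\lambda_*)$ are deep, so $i_0\le i_1\le\dots\le i_K$. For the same reason, the answers to queries before $i_k$ involve only $F_1,\dots,F_k$.

Condition on the seed and on $F_1,\dots,F_{k-1}$. This fixes $i_{k-1}$ and the query with that index, and leaves the law of $F_k$ unchanged. The queries $i_{k-1},\dots,i_k$ then constitute a method for finding a deep point of $F_k$. By Lemma 5, the event

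$$i_k<\infty\quad\text{and}\quad i_k-i_{k-1}+1\le\nu mT$$

has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ fewer than $K/2$ of these $K$ events occur. In that case, by (17), success requires

$$i_K>\frac K2(\nu mT-1)\ge\frac{\nu m\kappa\ell}{16000}\ge\bar c\,n\,\frac L\mu\,\ell$$

queries, for a suitable absolute constant $\bar c$. Thus the success probability, averaged over $f$, is at most $1/4$. The same bound holds for at least one fixed $f$. □

The last theorem combines Theorem 1 with the upper bounds of [4].

**Theorem 2** *There is an absolute constant $C_2$ such that, for every $n\ge20$,*

$$FE(\epsilon)=\begin{cases}\Theta\bigl(nL\Delta\epsilon^{-2}\bigr)&\text{under A1, A2, if }L\Delta\epsilon^{-2}\ge C_2,\\[2pt] \Theta\bigl(nLR\epsilon^{-1}\bigr)&\text{under A1, A2, A3, if }\min\{LR,\Delta/R\}\ge C_2\epsilon,\\[2pt] \Theta\bigl(n\frac L\mu\log(\mu\Delta\epsilon^{-2})\bigr)&\text{under A1, A2, A4, if }\min\{L/\mu,\ \mu\Delta\epsilon^{-2}\}\ge C_2.\end{cases}\tag{19}$$

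*The hidden constants are absolute. All three upper bounds are attained by one deterministic method that knows $L$ and uses only function values.*

*Proof* Under A4, a point with $\|\nabla f(x)\|\le\epsilon$ satisfies $f(x)-f^*\le\delta:=\epsilon^2/(2\mu)$. So Theorem 1 gives the third lower bound.

For the first, take $\mu=C_0\epsilon^2/(2\Delta)$. Then $\delta=\Delta/C_0$ and $L/\mu=2L\Delta/(C_0\epsilon^2)\ge C_0$, and Theorem 1 applies.

For the second, apply Theorem 1 with initial gap $\Delta'=\sqrt{C_0}\,R\epsilon\le\Delta$ and with $\mu=\Delta'/(2R^2)$. Then $\delta=\Delta'/C_0$ and $L/\mu=2LR/(\sqrt{C_0}\,\epsilon)\ge C_0$. The resulting functions satisfy A3, because $f(x)\le f(0)$ implies

$$\|\nabla f(x)\|^2\ge\Delta'(f(x)-f^*)/R^2\ge(f(x)-f^*)^2/R^2.$$

For the upper bounds, run Algorithm 1 of [4] with zero model Hessians, exact subproblem solutions, and initial and minimal regularization parameters equal to $L$. It evaluates $f$ at every iterate. By Lemmas 4 and 5 of [4], each iteration before the first $\epsilon$-approximate stationary iterate satisfies

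$$f(x_k)-f(x_{k+1})\ge\|\nabla f(x_k)\|^2/(CL),\tag{20}$$

and if there are $k$ such iterations, they cost $\mathcal O(n(k+1))$ evaluations in total.

By (20), once the gap is at most $d$, at most $CLd\epsilon^{-2}$ iterations remain. Taking $d=\Delta$ gives the first bound. Under A3, (20) increases the reciprocal of the gap by at least $1/(CLR^2)$ per iteration, so the gap reaches $d=R\epsilon$ in $\mathcal O(LR/\epsilon)$ iterations. Under A4, the gap contracts by the factor $1-\mu/(CL)$, so it reaches $d=\epsilon^2/\mu$ in $\mathcal O((L/\mu)\log(\mu\Delta\epsilon^{-2}))$ iterations. Adding the remaining iterations gives (19) in both cases. □

**Remark 1** A projection of the gradient onto a $k$-dimensional subspace can be obtained from $k$ queries. The lower bounds therefore also hold, for randomized methods, under the oracle of [10], which returns such projections and charges for their rank.

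**Remark 2** Some restriction on $n$ is necessary, since $\mathcal O(\epsilon^{-1})$ function values suffice in the plane [5]. For $7\le n<20$ the factor $n$ is bounded, and the order in the first line of (19) already follows from [16]. No attempt was made to optimize the threshold $20$ or the absolute constants, which are far from practical values.

## 5 Conclusion

For every $n\ge20$ and every $L\Delta\epsilon^{-2}$ above an absolute constant, finding an $\epsilon$-approximate stationary point of a smooth function takes $\Theta(nL\Delta\epsilon^{-2})$ evaluations. In the worst case, randomization, reuse of old values and exact directional derivatives save at most a constant factor over rebuilding a forward-difference gradient at each step, however long the run. In the parameter ranges of Theorem 2, the same is true under the two gradient domination inequalities used in [4]. Any improvement in the order of those two bounds for convex problems must therefore use more of convexity than these inequalities.
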